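# A sharp shot-noise floor for AdamSPSA and AdamRSGF on convex quantum losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box quantum optimizers see a loss only through finitely many measurement shots. AdamSPSA and AdamRSGF were proposed to cope with this noise, with a claim of asymptotic convergence on convex losses. However, the distribution of shot noise changes with the control parameters, and the adaptive learning rate responds to that change. Here we show that the claim fails and determine by how much. We consider convex expectation values on $[-1,1]^p$ with bounded outcomes, nonzero variance and bounded Fisher information. The algorithms use projection, bounded perturbations, standard decaying schedules, $N$ shots per evaluation and a second-moment coefficient $0.99\le\gamma<1$. Their worst-case limiting error is of exact order $\min\{1,\sqrt{p(1-\gamma)/N}\}$. The lower bound, whose constant is small, comes from a strongly convex loss on which both algorithms converge almost surely to a maximum. A two-term Hamiltonian on one qubit, chosen in terms of $\gamma$ and $N$, already leaves an infidelity of at least $(1-\gamma)/(110N)$.

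Gate calibration and variational eigensolvers both adjust a quantum device using a measured loss [1, 2]. Simultaneous perturbation stochastic approximation (SPSA) and the randomized stochastic gradient free method (RSGF) suit this task because they estimate a gradient from two evaluations in any dimension [3, 4]. Leng, Mundada, Ghadimi and Houck combined these estimators with the Adam update and tuned high-fidelity transmon gates [5, 6]. They also argued that the resulting algorithms converge on convex losses if the learning rate, perturbation size and momentum decay suitably.

With first-order information, Adam can fail because it gives too little weight to rare, large gradients [7, 8]. In a periodic model of rare tokens, Kar found that this bias is governed by the ratio of $1-\gamma$ to the batch size [9]. Dereich, Jentzen and Kassing identified the vector field that Adam follows in place of the gradient [10, 11]. For quadratic problems with two-point data, Dereich et al. proved that Adam finds the minimizer exactly when the data are symmetric. For a fixed strongly convex problem with bounded iterates and large batch size $N$, they bounded the limiting distance by $O((1-\gamma)/N)$ [12].

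These results do not decide the black-box case. As the perturbation shrinks, the difference of two evaluations becomes symmetric, which appears to remove the known cause of failure. At the same time, the variance of the gradient estimate diverges, so the known upper bound does not apply.

In this paper we find the worst-case limiting error under conditions (A1)–(A3) below. The remaining asymmetry of the noise turns out to be of the same order as the signal. We bound its effect by the Fisher information of one shot, and we construct measurements that attain the bound up to a constant. Thus a guarantee of small fixed error, over convex losses on the cube with bounded Fisher information, requires $N/(1-\gamma)$ to grow linearly with the dimension.

## Results

**Measurement model.** The parameter $\theta$ lies in a compact box $\Theta\subset\mathbb R^p$ of diameter $D$. One shot returns a value $Y$ with law $P_\theta$, and the loss is $f(\theta)=E_\theta Y$, with minimum $f^*$ on $\Theta$. Each evaluation $\hat f$ averages $N\ge1$ fresh shots.

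**(A1):** $Y$ takes values in a fixed finite subset of an interval of length one. Each $P_\theta(y)$ is $C^2$ on $\mathbb R^p$. On $\Theta$, the variance $\sigma^2(\theta)$ is positive and the Fisher information matrix is at most $FI$, where $F>0$.

For a fixed measurement of a pure state $|\psi_\theta\rangle$, one may take $F=4\sup_{\theta,\|e\|=1}\|\partial_e\psi_\theta\|^2$ [13]. We use $F$ only through the Cramér–Rao inequality

$$\Big\|\sum_y g(y)\nabla P_\theta(y)\Big\|^2\le F\operatorname{Var}_\theta g(Y)\quad\text{for every }g.\tag{1}$$

**Parameter update.** The SPSA and RSGF estimators, with one random direction $u_t$ per step, are

$$\hat g_t=\frac{\hat f(\theta_t+c_tu_t)-\hat f(\theta_t-c_tu_t)}{2c_t}\,u_t\quad\text{and}\quad\hat g_t=\frac{\hat f(\theta_t+c_tu_t)-\hat f(\theta_t)}{c_t}\,u_t.$$

Starting from $m_0=v_0=0$, the coordinatewise update is

$$m_t=\beta_tm_{t-1}+(1-\beta_t)\hat g_t,\qquad v_t=\gamma v_{t-1}+(1-\gamma)\hat g_t^2,$$

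$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-\frac{a_t\hat m_t}{\sqrt{\hat v_t}+\delta}\Big).\tag{2}$$

Here $\delta>0$, and $\hat m_t,\hat v_t$ are $m_t,v_t$ multiplied by positive deterministic bias corrections that tend to one. Ref. [5] assumes a loss that is both convex and bounded, which calls for a bounded domain, so we include the projection $\Pi_\Theta$. Our examples also fail to converge to the minimizer without it.

**(A2):** The $u_t$ are i.i.d. and bounded, and their law is invariant under permutations and sign changes of coordinates. A coordinate $u$ satisfies $Eu^2=1$ and $Eu^4\le4$.

**(A3):** $a_t=a_0t^{-\alpha}$ and $c_t=c_0t^{-\zeta}$, with $a_0,c_0,\zeta>0$ and $1/2<\alpha\le1-\zeta$. The coefficients $\beta_t\in[0,1)$ converge to some $\beta\le0.9$, and $0.99\le\gamma<1$.

Condition (A2) covers Rademacher vectors. It also covers Gaussian vectors after a sufficiently large cutoff and rescaling; ref. [5] imposes a cutoff as well. Condition (A3) covers the schedules used there, namely $\alpha=0.602$, $\zeta=0.101$, $\gamma=0.999$ and $\beta_t\to0$, and the usual constant momentum $0.9$. All results apply to both estimators and every initial point. We write

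$$\eta=\frac{1-\gamma}{N},$$

so that $v_t$ remembers on the order of $1/\eta$ shots.

**Limiting dynamics.** Fix $\theta$, and let $S=\sum_{n=1}^N(Y_n-Y_n')$ be formed from $2N$ independent shots at $\theta$. Let $X_k$, $k\in\mathbb Z$, be copies of $Su$. Let $K$ have law $P(K=j)=(1-r)r^j$ for $j\ge0$, where $r=\beta/\sqrt\gamma$. Take $S$, $u$, $K$ and the $X_k$ independent, and define

$$U=\sum_{k\ge-K,\ k\ne0}\gamma^kX_k^2,\qquad R(s)=E\frac{su^2}{\sqrt{s^2u^2+U}},$$

$$h(y)=E\,R(y+S-Y_1),\qquad V(\theta)=\sum_yh(y)\nabla P_\theta(y).\tag{3}$$

Both $R$ and $h$ depend on $\theta$.

**Proposition.** *Under (A1)–(A3), $h$ and $V$ are continuous in $\theta$. Almost surely, for every $\tau>0$, each limit point of $(\theta_t)$ is the endpoint $x(\tau)$ of an absolutely continuous solution in $\Theta$ of*

$$\dot x=\text{projection of }-V(x)\text{ onto the tangent cone of }\Theta\text{ at }x.\tag{4}$$

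The true gradient is $\sum_yy\nabla P_\theta(y)$. The algorithms therefore value an outcome $y$ at $h(y)$. This function saturates on the scale $\sigma/\sqrt\eta$, so the mean of a shot no longer determines the drift.

**Upper bound on the floor.** The distortion can be bounded uniformly, with no dependence on how small the variance is.

**Theorem 1.** *Assume (A1)–(A3), and let $f$ be $\mu$-strongly convex on $\Theta$, where $\mu=0$ means convex. Then almost surely*

$$\limsup_{t\to\infty}f(\theta_t)-f^*\le\min\Big\{8D\sqrt{F\eta},\ \frac{32F\eta}{\mu}\Big\}.$$

*If a shot has only two possible values, then $f(\theta_t)\to f^*$ almost surely.*

**A single qubit.** Two Pauli terms are enough to produce a floor. Let

$$|\psi_\theta\rangle=\cos\tfrac\theta2|0\rangle+\sin\tfrac\theta2|1\rangle,\qquad \hat H=-\tfrac14(\hat Z+\chi\hat X),\qquad\chi=\sqrt\eta/5,$$

with $\Theta=[-1,1]$. A shot measures $\hat Z$ and $\hat X$ on separate copies and combines the results with these weights. The ansatz contains the ground state, at $\theta^*=\arctan\chi$. Condition (A1) holds with $F=2$, and the loss is strongly convex with $\mu=1/8$.

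**Theorem 2.** *For this problem, under (A2) and (A3), almost surely*

$$\liminf_{t\to\infty}\big(1-|\langle\psi_{\theta^*}|\psi_{\theta_t}\rangle|^2\big)\ge\frac{\eta}{110}.$$

Theorem 1 gives a matching $O(\eta)$ bound. An infidelity of order $\eta$ is the standard quantum limit for $1/\eta$ shots. On this problem, an infinitely long run achieves only the precision of one memory window. The distance to the optimum is of order $\sqrt\eta$. This does not conflict with the first-order $O(\eta)$ bound of ref. [12], which concerns a fixed problem.

**Matching lower bound in every dimension.** The drift can also point uphill across the whole domain.

**Theorem 3.** *There is an absolute constant $k_0>0$ with the following property. For all $p,N\ge1$ and $\gamma\in[0.99,1)$, there is a measurement satisfying (A1) on $[-1,1]^p$ with $F=2$ whose loss is*

$$f(\theta)=\frac\Lambda p\sum_{i=1}^p\sin^2\frac{\theta^i}2,\qquad\Lambda=\min\{1/4,\ k_0\sqrt{p\eta}\}.$$

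*Under (A2) and (A3), the iterates converge almost surely to $(-1,\dots,-1)$, a global maximizer of $f$ on the cube.*

This loss is strongly convex on the cube, with condition number below two. By Theorems 1 and 3, the worst-case limiting error over convex problems on the cube with $F=2$ lies between

$$\sin^2(\tfrac12)\min\{\tfrac14,k_0\sqrt{p\eta}\}\qquad\text{and}\qquad\min\{1,23\sqrt{p\eta}\}.\tag{5}$$

To guarantee a sufficiently small error $e$ on this class, it is therefore necessary and sufficient that $N/(1-\gamma)$ be at least of order $p/e^2$.

The construction resembles a temperature ratchet [14]. We add mean-zero noise whose law goes round a cycle as $\sum_i\theta^i$ decreases. A certain rare outcome loses probability while the variance is low, when the algorithm overvalues it. It regains that probability while the variance is high, when the algorithm barely notices it. Each turn of the cycle therefore looks like progress. Only probabilities of order $\eta$ change, so many turns fit within a bounded Fisher information.

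## Discussion

The convergence statement of ref. [5] does not hold for general shot noise. The last step of its proof bounds the adaptive learning rate inside a signed sum of noise terms. That rate depends on the current noise, so the weighted terms need not have mean zero. Under (A1)–(A3), Theorem 1 replaces the statement, and Theorems 2 and 3 show that its two powers of $\eta$ cannot be improved. No choice of schedules or momentum within (A3) removes the floor.

These results are asymptotic and worst-case, and the examples depend on $\eta$. The constant $k_0$ is very small, and we have not tried to optimize it. At $\gamma=0.999$, the explicit bound of Theorem 2 is about $10^{-5}$ for $N=1$ and $10^{-8}$ for $N=1000$. Nothing here questions the fidelities measured in ref. [5], which came from finite runs on losses that are nonlinear in the data. The floor arises because an evaluation enters its own normalization. Delaying the normalization, as in AdaShift [15], is a natural remedy that we do not analyze.

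## Methods

The measurement of Theorem 3 uses absolute constants $\varepsilon>0$ and $M\ge1$, fixed in Supplementary Section 5. Choose a smooth $A:[-1,1]\to(0,1]$ with $A\ge1/2$ on $[-1,0]$ and $A\le\varepsilon^4$ on $[1/4,1]$. Set

$$k_0=\frac{\varepsilon^{12}}{50\sqrt M},\qquad q=\varepsilon^8\eta,\qquad\Omega=(Mp\eta)^{-1/2},\qquad\varphi=\Omega\sum_i\theta^i,$$

$$\pi_1=2+\sin\varphi,\qquad\pi_2=2-\tfrac12\sin\varphi-\tfrac18\sin2\varphi.$$

A shot is $Y=\frac\Lambda p\sum_iB_i+\xi_0+\xi_1+\xi_2$, with the following independent parts.

- $B_i$ is Bernoulli with mean $\sin^2(\theta^i/2)$.
- $\xi_0=\pm\varepsilon^4\sqrt\eta$, each with probability $1/2$.
- $\xi_1=\pm\varepsilon^2$, each with probability $24\eta A(\cos\varphi)$, and $\xi_1=0$ otherwise.
- $\xi_2$ equals $\varepsilon^3$, $\varepsilon$ or $-1/2$ with respective probabilities $q\pi_1$, $q\pi_2$ and $2q(\varepsilon^3\pi_1+\varepsilon\pi_2)$, and $\xi_2=0$ otherwise.

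Each $\xi_j$ has mean zero, so the loss is as stated. Since $\eta\le0.01$, for small $\varepsilon$ the probabilities are valid and $Y$ lies in an interval of length one. Physically, the $B_i$ are measurements of $p$ rotated qubits. The triple $(\xi_0,\xi_1,\xi_2)$ has 24 values. It can be read from five auxiliary qubits whose amplitudes are the square roots of its probabilities.

# Supplementary materials

## 1 Limiting dynamics

We use the projected Kushner–Clark theorem [16] in the following form. Let $V$ be continuous on a compact box, and suppose that

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\epsilon_t(V(\theta_t)+o(1))-n_t\big),\tag{S1}$$

where $0<\epsilon_t\to0$, $\sum\epsilon_t=\infty$ and $\sum n_t$ converges. Interpolate the iterates on the clock $\sum\epsilon_t$. Then every sequence of time shifts tending to infinity has a subsequence converging locally uniformly to a solution of (4). Shifting to time $\tau$ before the members of a convergent subsequence gives the conclusion of the Proposition. It remains to prove (S1) and continuity. Constants in this section may depend on all fixed parameters.

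**The step.** Put $\nu=2$ for SPSA and $\nu=1$ for RSGF. Then $\hat g_t=S_tu_t/(\nu Nc_t)$, where $S_t$ is the difference of the two shot sums. Fix a coordinate $i$ and write $x_j=S_{t-j}u^i_{t-j}$, which is bounded. The normalized step is

$$G_t=\frac{\hat m_t^i}{\sqrt{\hat v_t^i}+\delta}=\frac{\sum_{j<t}w_{t,j}x_j}{\big(\sum_{j<t}z_{t,j}x_j^2\big)^{1/2}+\nu Nc_t\delta}.$$

Up to the bias corrections, the weights are

$$w_{t,j}=\frac{c_t}{c_{t-j}}(1-\beta_{t-j})\prod_{l=0}^{j-1}\beta_{t-l},\qquad z_{t,j}=\frac{c_t^2}{c_{t-j}^2}(1-\gamma)\gamma^j.$$

For fixed $j$ they tend to $(1-\beta)\beta^j$ and $(1-\gamma)\gamma^j$. They also satisfy $z_{t,j}\le C\gamma^j$ and $w_{t,j}/\sqrt{z_{t,j}}\le C(0.95)^j$. Hence $|G_t|\le C$.

Let $L=L_t=\lfloor\log^2t\rfloor$, with $t$ large. Truncating both sums to $j\le L$ keeps $G_t$ bounded and changes it by $O(\gamma^{L/2}/c_t)=o(c_t)$.

**The mean.** Condition on the history $\mathcal F_{t-L-1}$ through step $t-L-1$. This fixes $\theta=\theta_{t-L}$. In the next $L$ steps the parameter moves by $O(La_t)$. Centering all queries in this window at $\theta$ therefore changes the joint law of its data by $O(L^2a_t)$ in total variation. This is $o(c_t)$, because $\alpha>\zeta$.

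Given the directions, the shots now have a product law with $O(L)$ factors. Each factor is $P_\theta$ or $P_\theta\pm c_{t-j}u_{t-j}\cdot\nabla P_\theta+O(c_t^2)$. Expand the product to first order, with remainder $O(L^2c_t^2)=o(c_t)$. The zeroth-order term vanishes, since the $x_j$ are then independent and symmetric.

Consider the first-order term of a shot at lag $j$. The numerator terms with other lags vanish by symmetry. Sign invariance of $u_{t-j}$ removes every derivative except $\partial_i$. Finally, all $\nu N$ displaced shots contribute equally, because a subtracted shot in SPSA has the opposite displacement. Lag $j$ thus contributes

$$\nu Nc_{t-j}\sum_y\partial_iP_\theta(y)\,E\frac{w_{t,j}\,su^2}{\big(z_{t,j}s^2u^2+\sum_{0\le k\le L,\,k\ne j}z_{t,k}X_k^2\big)^{1/2}+\nu Nc_t\delta},$$

where $s=y+S-Y_1$. The integrand is bounded by $C(0.95)^j$ and vanishes when $su=0$.

For fixed $j$, the denominator converges uniformly, and both it and its limit are at least a positive constant times $|su|$. Since $s$ has finitely many possible values, the integrand converges uniformly. Its limit is $(1-\beta)r^j/\sqrt{1-\gamma}$ times the integrand of $R(s)$ given $K=j$, after relabeling the $X_k$.

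The expectations at finite $t$ are continuous in $\theta$, so $h$ and $V$ are continuous as uniform limits. Summing over $j$ and using $\theta_t-\theta_{t-L}\to0$ gives

$$E[G_t\mid\mathcal F_{t-L-1}]=C_0c_t\big(V^i(\theta_t)+o(1)\big),\qquad C_0=\frac{\nu N(1-\beta)}{(1-r)\sqrt{1-\gamma}}.$$

**The fluctuation.** Write $e_t=G_t-E[G_t\mid\mathcal F_{t-L-1}]$ as

$$e_t=\sum_{j=0}^{L_t}\big(E[G_t\mid\mathcal F_{t-j}]-E[G_t\mid\mathcal F_{t-j-1}]\big).$$

For fixed $j$, the summands are bounded martingale differences in $t$. They occur only when $t\ge e^{\sqrt j}$. Doob's inequality, applied for each $j$, gives

$$E\sup_{m\ge n}\Big|\sum_{t=n}^ma_te_t\Big|\le C\sum_{j\ge0}\max\{n,e^{\sqrt j}\}^{1/2-\alpha}\longrightarrow0.$$

Thus $\sum a_te_t$ converges almost surely. This proves (S1) with $\epsilon_t=C_0a_tc_t$, whose sum diverges because $\alpha+\zeta\le1$. ∎

## 2 The response function

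Fix $\theta$. Put $\ell=\sigma/\sqrt\eta$, $Q=E[1/U]$ and $\bar u=E|u|$. By Hölder's inequality, $1/2\le\bar u\le1$ and $E|u|^3\le2$. Since $U>0$ almost surely, $R$ is odd and strictly increasing, with $|R|\le\bar u$.

Condition (A3) gives $r\le0.905$, and so $E\gamma^{-K}=(1-r)/(1-r/\gamma)\le1.11$. Therefore

$$ES^2=2(1-\gamma)\ell^2\le0.02\ell^2,\qquad EU\le2.22\ell^2.\tag{S2}$$

**Lemma 1.** *Suppose that $Y$ is the sum of $\xi$ and an independent remainder, possibly zero. If $\xi$ lies in an interval of length $w>0$ and $\operatorname{Var}\xi\ge6\eta w^2$, then $Q\le1.1\eta/\operatorname{Var}\xi$.*

*Proof.* Dropping the terms of $U$ with $k<0$ gives

$$Q\le\int_0^\infty\prod_{k\ge1}Ee^{-\tau\gamma^kX_k^2}\,d\tau.$$

Let $\Phi_Y$ be the characteristic function of $Y$, and let $\mathcal N$ be an independent standard normal. Then $Ee^{-\tau X_1^2}=E|\Phi_Y(\sqrt{2\tau}\,u\mathcal N)|^{2N}$. Since $|\Phi_Y|\le|\Phi_\xi|$, it suffices to bound the integral when $Y=\xi$. By scaling, take $w=1$.

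Put $s_2=ES^2$ and $d=4+12s_2$. Then $ES^4\le s_2+3s_2^2$, so $EX_1^4\le ds_2$. By Cauchy–Schwarz,

$$1-Ee^{-\tau X_1^2}\ge E\frac{\tau X_1^2}{1+\tau X_1^2}\ge\frac{\tau s_2}{1+d\tau}.$$

Use $1-x\le e^{-x}$ and compare the sum over $k$ with an integral. The product is then at most $(1+\gamma d\tau)^{-n}$, where $n=s_2/(d\log(1/\gamma))$. Since $\log(1/\gamma)\le1.02(1-\gamma)$,

$$1/n\le1.02\,(0.12+2\eta/\sigma^2)<1/2.$$

Hence

$$Q\le\frac1{\gamma d(n-1)}\le\frac{2\log(1/\gamma)}{\gamma s_2}\le\frac{1.1\eta}{\sigma^2}.\qquad∎$$

**Lemma 2.** *Suppose that $Q<\infty$, and let $T$ be a random variable with $ET^2\le ES^2$. Then:*

*(a) $0<R'\le\sqrt Q$ and $|R''|\le2Q$;*

*(b) $E\,R'(T)\ge\big[1.52\,\ell\,(1+0.08\ell^2Q)\big]^{-1}$;*

*(c) $E\,R(z+T)\ge\bar u-4\ell/z$ for every $z>0$.*

*Proof.* Differentiation gives

$$R'(s)=E\frac{u^2U}{(s^2u^2+U)^{3/2}},\qquad R''(s)=-E\frac{3su^4U}{(s^2u^2+U)^{5/2}}.$$

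The integrands are bounded in absolute value by $u^2/\sqrt U$ and $|u|^3/U$. This proves (a).

For (b), take $T$ independent of $(u,U)$. Under the probability measure with density $u^2$, the mean of $T^2u^2$ is at most $d=0.08\ell^2$. Two applications of Jensen's inequality give

$$E\,R'(T)\ge E\frac{1}{(1+d/U)\sqrt{d+U}}\ge\frac1{(1+dQ)\sqrt{d+EU}}.$$

The second uses the convexity of $(x,y)\mapsto x^{-1}y^{-1/2}$ on the positive quadrant. Now apply (S2).

For (c), note that $\bar u-R(s)\le E\sqrt U/s\le1.5\ell/s$ when $s>0$. The event $T\ge-z/2$ therefore contributes at most $3\ell/z$ to $\bar u-ER(z+T)$. Its complement contributes at most $2P(T<-z/2)\le4E|T|/z\le\ell/z$. ∎

Both examples use the following form of the product rule. If $Y$ is a sum of independent parts $\xi$, and $\xi^{(1)}$ denotes the corresponding part of $Y_1$, then

$$V=\sum_\xi\sum_zH_\xi(z)\nabla P_\theta(\xi=z),\qquad H_\xi(z)=E\,R(z+S-\xi^{(1)}).\tag{S3}$$

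Since $ER(S)=0$, we also have

$$|H_\xi(0)|\le2P(\xi\ne0).\tag{S4}$$

## 3 Upper bound

We prove Theorem 1. First suppose that $\sigma^2\ge6\eta$ at the point considered. Put $\kappa=ER'(S)=Eh'(Y)$. Lemma 1 gives $Q\le1.1/\ell^2$. Lemma 2(b) and $\sigma\le1/2$ then give $\kappa\ge1/(1.66\ell)\ge\sqrt\eta$.

By Lemma 2(a), the function $g(y)=h(y)-\kappa y$ is $2Q$-Lipschitz on the unit interval containing the outcomes. Hence $\operatorname{Var}g(Y)\le(2Q\sigma)^2$. By (1),

$$\|V/\kappa-\nabla f\|\le\frac{2Q\sigma\sqrt F}{\kappa}\le b,\qquad b=4\sqrt{F\eta}.\tag{S5}$$

Define $\Psi(s)=\max_{0\le\rho\le D}(s\rho-\mu\rho^2/2)$, and let $\theta^*$ minimize $f$. Convexity gives

$$\langle\nabla f(x),x-\theta^*\rangle\le s\|x-\theta^*\|\quad\Longrightarrow\quad f(x)-f^*\le\Psi(s).\tag{S6}$$

Fix $e>0$, and consider a point $x$ with $f(x)-f^*>\Psi(2b+e)$. By (S6), $\|\nabla f(x)\|>2b$. Inequality (1) with $g(y)=y$ then gives $\sigma^2>6\eta$, so (S5) applies.

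Decompose $-V/\kappa=w+n$, where $w$ lies in the tangent cone, $n$ lies in the normal cone and $w\perp n$. Equation (4) reads $\dot x=\kappa w$. Since $\langle n,\theta^*-x\rangle\le0$, the hypothesis of (S6) holds with $s=\|w\|+b$. It follows that $\|w\|>b+e$, and

$$\frac d{d\tau}f(x)=\kappa\langle\nabla f,w\rangle\le-\kappa\|w\|(\|w\|-b)\le-\sqrt\eta\,e^2.$$

The loss varies by at most one. So every solution of (4) enters the set $\{f-f^*\le\Psi(2b+e)\}$ within a fixed time and stays there. Apply the Proposition and let $e\to0$. This gives

$$\limsup_t f(\theta_t)-f^*\le\Psi(2b)\le\min\{2bD,\ 2b^2/\mu\},$$

which is the stated bound.

If there are only two outcomes $y_0<y_1$, then $V=\kappa\nabla f$ exactly, with $\kappa=(h(y_1)-h(y_0))/(y_1-y_0)$. This factor is continuous and positive, hence bounded below on $\Theta$. The descent argument then applies with $b=0$. ∎

## 4 The single-qubit example

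We prove Theorem 2. The field $V$ is unchanged by a positive affine change of the outcomes, and Lemmas 1 and 2 do not use the unit range. We may therefore take $Y=B-\chi B'$, where $B$ and $B'$ are independent Bernoulli variables with means $\sin^2(\theta/2)$ and $(1+\sin\theta)/2$. By (S3),

$$2V=\kappa_z\sin\theta-\kappa_x\chi\cos\theta,$$

where

$$\kappa_z=H_B(1)-H_B(0),\qquad\kappa_x=\frac{H_{-\chi B'}(0)-H_{-\chi B'}(-\chi)}\chi.$$

Both coefficients are positive, so $V<0$ on $[-1,0]$.

Now let $0\le\theta\le\theta_+=\arctan2\chi$, and recall that $\chi\le0.02$. By (S4), $\kappa_z\le1+2\sin^2(\theta/2)\le1.001$. Moreover,

$$\sigma^2=\tfrac14(\sin^2\theta+\chi^2\cos^2\theta)\le5\operatorname{Var}(\chi B')\le0.05\eta.$$

Thus $\ell\le\sqrt{0.05}$. Lemma 1 with $\xi=-\chi B'$ gives $\ell^2Q\le5.5$.

We have $\kappa_x=ER'(T)$, where $T$ is obtained from $S$ by replacing the $B'$ of $Y_1$ with an independent uniform variable on $[0,1]$. This changes the second moment of one paired difference from $\chi^2\cos^2\theta/2$ to $\chi^2/3$. The rest of $S$ is independent of that pair and centered, so $ET^2\le ES^2$. Lemma 2(b) gives

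$$\kappa_x\ge\frac1{1.52\cdot\sqrt{0.05}\cdot1.44}>2.04.$$

Hence $2V\le\chi\cos\theta\,(2.002-2.04)<0$.

The continuous field $V$ is thus negative on $[-1,\theta_+]$. Every solution of (4) lies in $[\theta_+,1]$ after a fixed time, and the Proposition gives $\liminf\theta_t\ge\theta_+$. Finally,

$$\theta_+-\theta^*=\arctan\frac{\chi}{1+2\chi^2}\ge0.99\chi.$$

The limiting infidelity is therefore at least $\sin^2(0.495\chi)\ge0.24\chi^2>\eta/110$. ∎

## 5 The high-dimensional example

We prove Theorem 3 for the measurement in Methods. Every constant in $O(\cdot)$ below is absolute. In particular, it is independent of $A$ and of $M\ge1$. Write $x=\cos\varphi$.

**Noise scales.** Adding the variances of the parts gives $\ell^2=48\varepsilon^4A(x)+O(\varepsilon^8)$. Hence

$$\ell=O(\varepsilon^2)\ \text{ always},\qquad\ell=O(\varepsilon^4)\ \text{ if }x\ge1/4.$$

Lemma 1 always applies to $\xi_0$. When $x\le0$ it also applies to $\xi_1$, which has range $2\varepsilon^2$ and variance at least $24\eta\varepsilon^4$. Hence

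$$Q\le1.1\varepsilon^{-8}\ \text{ always},\qquad Q\le\varepsilon^{-4}\ \text{ if }x\le0.$$

**Contributions to the drift.** We evaluate the $i$th coordinate of (S3) one part at a time.

The law of $\xi_0$ is constant, so it contributes nothing. The variable $S-\xi_1^{(1)}$ is symmetric, so $H_{\xi_1}$ is odd. The law of $\xi_1$ is even for every $\theta$, so $\xi_1$ also contributes nothing.

Among the $B_j$, only $B_i$ depends on $\theta^i$. By Lemma 2(a), its contribution is at most $\Lambda\varepsilon^{-4}/p$ in absolute value.

Put $H=H_{\xi_2}$ and $g=H(\varepsilon^3)-H(0)\ge0$. The outcome $-1/2$ has probability derivative $O(q\Omega\varepsilon)$. So $\xi_2$ contributes $q\Omega J$, where

$$J=g\,\pi_1'+\big(H(\varepsilon)-H(0)\big)\pi_2'+O(\varepsilon),\qquad\pi_1'=x,\qquad\pi_2'=\tfrac14-\tfrac x2-\tfrac{x^2}2.$$

By (S4), $H(0)=O(\varepsilon)$. Since $\xi_2$ is centered, $T=S-\xi_2^{(1)}$ satisfies $ET^2\le ES^2$. Lemma 2(c) then gives $H(\varepsilon)=\bar u+O(\varepsilon)$. Thus

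$$J=gx+\bar u\big(\tfrac14-\tfrac x2-\tfrac{x^2}2\big)+O(\varepsilon).$$

There are three cases.

- If $x\le0$, Lemma 2(a) gives $g\le\varepsilon$. Since $x+x^2\le0$, we get $J\ge\bar u/4-O(\varepsilon)$.
- If $0\le x\le1/4$, then $gx\ge0$, and $J\ge3\bar u/32-O(\varepsilon)$.
- If $x\ge1/4$, Lemma 2(c) gives $g=\bar u+O(\varepsilon)$. Since $x-x^2\ge0$, we get $J\ge\bar u/4-O(\varepsilon)$.

Because $\bar u\ge1/2$, we can fix an absolute $\varepsilon$ for which $J\ge1/25$ everywhere. We then fix $A$.

**Fisher information.** The nonzero outcomes of $\xi_1$ and $\xi_2$ have probabilities equal to $\eta$ times fixed, smooth, positive, periodic functions of $\varphi$. Their zero outcomes have probability at least $1/2$. Their joint Fisher information about $\varphi$ is therefore at most $M\eta$ for an absolute $M\ge1$. This fixes $M$.

Each $B_i$ carries information at most one about $\theta^i$. Information adds over independent parts and cannot increase when only their sum is recorded. The Fisher matrix of $Y$ is thus at most

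$$I+M\eta\,\Omega^2\mathbf 1\mathbf 1^{\mathsf T}=I+\tfrac1p\mathbf 1\mathbf 1^{\mathsf T}\preceq2I.$$

The part $\xi_0$ ensures $\sigma>0$, so (A1) holds with $F=2$.

**Conclusion.** The choice of $k_0$ gives $\Lambda\varepsilon^{-4}/p\le q\Omega/50$. Consequently

$$V^i(\theta)\ge\frac{q\Omega}{25}-\frac{q\Omega}{50}>0\qquad\text{for all }i\text{ and }\theta.$$

Every solution of (4) reaches $(-1,\dots,-1)$ by time $100/(q\Omega)$ and stays there. The Proposition completes the proof. ∎

**Without projection.** In both examples, $P_\theta$ has bounded first and second derivatives and positive variance on all of $\mathbb R^p$. The estimates of Section 1 therefore hold for the unprojected iteration as well. By (S1), convergence to a point would force $V$ to vanish there. We have shown that $V$ is nonzero at the minimizer in each example, so the unprojected iterates converge to it with probability zero.
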